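# Secure Identification via Quantum Channels with a Forgetful Measurement: Capacity and Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification via an arbitrary finite-dimensional quantum channel $G$, with output dimension $b$, used in parallel with an explicit measurement $M_{K,r}$. The identification capacity of the measurement alone tends to zero as $r\to\infty$. In this limit we find a dichotomy governed by the quantum capacity $Q(G)$. If $Q(G)=0$, the identification capacity of the pair is at most $6\log b$ for every $K$. If $Q(G)>0$ and $K$ is large enough, it converges to the regularized supremum of $I(R:B)+K\,I(R\rangle B)$, and so does the secure identification capacity against a wiretapper who holds the whole environment. The converse allows entangled code words, non-simultaneous decoders and any errors with $\lambda_1+\lambda_2<1$. Our bounds are effective, so computing the quantum capacity reduces to approximating either identification capacity within a fixed additive constant. Combined with the recent theorem that the quantum capacity is uncomputable, this shows that neither identification capacity of memoryless quantum channels is computable.

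## I. Introduction

Ahlswede and Dueck [1] discovered that a receiver who only wants to test whether one particular message was sent can be served by codes of doubly exponential size. For a classical channel the optimal second exponent is the transmission capacity. Löber [2] and Ahlswede and Winter [3] proved the same for classical-quantum channels.

Secrecy enters this theory in an all-or-nothing way. Ahlswede and Zhang [4] showed that a positive secrecy capacity, however small, makes the whole identification capacity secure. Boche, Deppe and Winter [5] proved this dichotomy for classical-quantum channels, also under channel uncertainty, and analyzed the resulting discontinuities and super-additivity. They stressed how little is known for quantum inputs, and that the available multi-letter expressions resist computation.

Determining the identification capacity $C_{\rm ID}$ for quantum inputs is a long-standing problem [6]. A noiseless qubit has $C_{\rm ID}=2$ [7]. Hayden and Winter [8] showed that the quantum mutual information is achievable whenever the coherent information is positive. Converse bounds were obtained in [9]–[11]. Singh [12] proved that $C_{\rm ID}$ is at most the entanglement-assisted capacity $C_E$. This settles channels of low noise, but he also showed that the bound can be strict. Since no general formula is known, not even a regularized one, hardness results for transmission capacities do not directly say anything about identification.

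In this paper we attach a measurement $M_{K,r}$ to an arbitrary channel $G$ with output dimension $b$. For every $\eta>0$ and all $r$ beyond a computable threshold, we prove that both the ordinary and the secure identification capacity of $G\otimes M_{K,r}$ lie between

$$K\,Q(G)\qquad\text{and}\qquad K\,Q(G)+6\log b+\eta .$$

If $Q(G)>0$ and $K$ is large, we determine both up to $\eta$, and the Hayden–Winter codes are optimal to this precision. On these channels $C_E$ and the bound of [9] diverge with $r$. It follows that an algorithm for either identification capacity would compute $Q$, which is impossible by [13]. That reference is used only for this last step.

Several ingredients have earlier sources. Measurements with nearly constant output appear in the identification codes of Fawzi, Hayden and Sen [14]. Lemma 3.4 is a variant of the usual decoupling estimate [15], [16]. Ye, Bergh and Datta [10] obtained a converse for the depolarizing channel by discarding components of high weight. Lemma 3.5 uses the classical low-degree approximation of the AND function [17]. Polynomial approximation has also been applied to strong converses for the quantum capacity [18], [19]; see also [20]. The main new step is Lemma 3.6. It splits every channel output into a part of low rank, which can be counted, and a part that the measurement hides.

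Section II contains the definitions and the results that we quote. In Section III we prove the capacity bounds, and in Section IV the dichotomy theorem. Section V treats computability and super-additivity.

## II. Basic definitions and results

All Hilbert spaces are finite dimensional, logarithms are binary, and $h$ is the binary entropy. A channel $N$ from $A$ to $B$ has the form $N(\rho)=\operatorname{Tr}_E V\rho V^\dagger$ with an isometry $V:A\to B\otimes E$. The wiretapper receives $\widehat N(\rho)=\operatorname{Tr}_B V\rho V^\dagger$. Any other wiretapper compatible with $N$ receives a degraded version of this state.

We write $\Psi_X$ for the marginal of $|\Psi\rangle\langle\Psi|$ on $X$, also when $\Psi$ is not normalized. The coherent information and the mutual information are

$$I(R\rangle B)=S(B)-S(RB),\qquad I(R:B)=S(R)+I(R\rangle B).$$

**Theorem 2.1** (Lloyd, Shor, Devetak; see [21]). The quantum capacity of $G$ is

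$$Q(G)=\sup_n\frac1n\sup_\rho I(R\rangle B^n),$$

evaluated on $(\mathrm{id}_R\otimes G^{\otimes n})(\rho)$ for pure states $\rho$ on $RA^n$. ∎

By convexity of the coherent information, mixed $\rho$ may be allowed as well.

### A. Identification via quantum channels

**Definition 2.2.** An *$(n,L,\lambda_1,\lambda_2)$ ID-code* for $N$ consists of states $\rho_1,\dots,\rho_L$ on $A^n$ and operators $0\le D_i\le\mathbb 1$ on $B^n$ such that, for all $i\ne j$,

$$\operatorname{Tr}N^{\otimes n}(\rho_i)D_i\ge1-\lambda_1,\qquad \operatorname{Tr}N^{\otimes n}(\rho_i)D_j\le\lambda_2 .$$

It is *$\mu$-secure* if also $\frac12\|\widehat N^{\otimes n}(\rho_i-\rho_j)\|_1\le\mu$ for all $i,j$. The largest sizes are denoted $L(n,\lambda_1,\lambda_2)$ and $L(n,\lambda_1,\lambda_2,\mu)$.

The tests $D_i$ need not be jointly measurable.

**Definition 2.3.** With the convention $\log\log1=0$, let

$$\begin{aligned}
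C_{\rm SID}(N)&=\inf_{\lambda>0}\liminf_{n\to\infty}\tfrac1n\log\log L(n,\lambda,\lambda,\lambda),\\
C_{\rm ID}(N)&=\inf_{\lambda>0}\liminf_{n\to\infty}\tfrac1n\log\log L(n,\lambda,\lambda),\\
\overline C_{\rm ID}(N)&=\sup_{\lambda_1+\lambda_2<1}\limsup_{n\to\infty}\tfrac1n\log\log L(n,\lambda_1,\lambda_2).
\end{aligned}$$

Clearly $C_{\rm SID}\le C_{\rm ID}\le\overline C_{\rm ID}$. We prove direct parts for the smallest of these quantities and converses for the largest.

**Theorem 2.4** ([8]; see [6, Theorems 13 and 15]). Let $\varphi$ be a pure state on $RA$ such that $(\mathrm{id}\otimes N)(\varphi)$ has $I(R\rangle B)>0$, and let $\varepsilon>0$. For all large $n$ there are a Hilbert space $\mathcal H$ of dimension at least $2^{n(I(R:B)-\varepsilon)}$, an encoding channel $\mathcal E$ from $\mathcal H$ to $A^n$, and tests $D_\phi$, such that for all pure states $\phi,\psi$ on $\mathcal H$,

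$$\bigl|\operatorname{Tr}N^{\otimes n}(\mathcal E(\psi))D_\phi-\operatorname{Tr}\psi\phi\bigr|\le\varepsilon,\qquad
\tfrac12\bigl\|\widehat N^{\otimes n}(\mathcal E(\psi-\phi))\bigr\|_1\le7\varepsilon^{1/4}.\qquad∎$$

**Corollary 2.5.** Let $\rho$ be any state on $RA^k$ such that $(\mathrm{id}\otimes N^{\otimes k})(\rho)$ has $I(R\rangle B^k)>0$. Then $C_{\rm SID}(N)\ge\frac1kI(R:B^k)$.

**Proof.** Write $\rho=(\mathrm{id}\otimes\mathcal E_0)(\varphi)$, where $\varphi$ purifies $\rho_R$ and $\mathcal E_0$ is a channel. Apply Theorem 2.4 to $N^{\otimes k}\circ\mathcal E_0$, whose environment contains that of $N^{\otimes k}$. The space $\mathcal H$ contains $2^{\Omega_\varepsilon(\dim\mathcal H)}$ pure states with pairwise $\operatorname{Tr}\psi\phi\le\varepsilon$ [22]. They form a $7\varepsilon^{1/4}$-secure ID-code with errors $\varepsilon$ and $2\varepsilon$. Block lengths not divisible by $k$ are padded with fixed inputs. ∎

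### B. Two facts about conditional entropies

**Lemma 2.6** (duality of min- and max-entropy [23]). For every vector $\Psi\in R\otimes B\otimes E$,

$$\min\{\operatorname{Tr}Z:\Psi_{RB}\le\mathbb 1_R\otimes Z\}=\max_\sigma\bigl\|\sqrt{\Psi_{RE}}\sqrt{\mathbb 1_R\otimes\sigma}\bigr\|_1^2,$$

where $\sigma$ ranges over the states on $E$. ∎

**Lemma 2.7** ([24]). If two states on $RB$ have trace distance at most $\zeta\le1$, their values of $I(R\rangle B)$ differ by at most $2\zeta\log\dim R+(1+\zeta)\,h\bigl(\zeta/(1+\zeta)\bigr)$. ∎

## III. Identification in the presence of a forgetful measurement

Let $K,r\ge1$ be integers. Let $C$ consist of $(K+1)r$ qubits, and put $d=\dim C$. Let $\mathcal Y$ be the set of all stabilizer groups of order $2^{Kr}$ on $C$. These are the abelian groups of that order which consist of signed Hermitian Pauli operators and do not contain $-\mathbb 1$. For $y\in\mathcal Y$ put $\Gamma_y=\sum_{g\in y}g$. This is $2^{Kr}$ times a projector of rank $2^r$.

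Write $\Gamma_y=\mathbb 1+\sum_{W\ne\mathbb 1}f_W(y)W$, where $W$ runs over the unsigned Pauli operators and $f_W(y)\in\{0,\pm1\}$. For uniform $y$ and distinct $W,W'\neq\mathbb 1$,

$$\mathbb E f_W=0,\qquad \mathbb E f_Wf_{W'}=0,\qquad \mathbb E f_W^2=\frac{d2^{-r}-1}{d^2-1}\le\frac{2^{-r}}d. \tag{1}$$

The first two identities follow by conjugating $y$ with a Pauli operator that anticommutes with $W$, respectively with exactly one of $W,W'$. The third holds because the Clifford group preserves $\mathcal Y$ and acts transitively, up to sign, on the $W\ne\mathbb 1$. In particular $\mathbb E\,\Gamma_y=\mathbb 1$.

**Definition 3.1.** The measurement $M_{K,r}$ is the channel

$$M_{K,r}(\rho)=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\operatorname{Tr}(\rho\,\Gamma_y)\,|y\rangle\langle y| .$$

Its Choi matrix has entries in $\mathbb Q(i)$. By (1), every state $\rho$ satisfies

$$\mathbb E\,(\operatorname{Tr}\rho\,\Gamma_y-1)^2\le2^{-r}. \tag{2}$$

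So the measurement is *forgetful*: all of its outputs are close to the uniform distribution.

**Definition 3.2.** For a channel $G$ from $A$ to $B$ and an integer $K\ge0$, let

$$I_K(G)=\sup_n\frac1n\sup_\rho\bigl[I(R:B^n)+K\,I(R\rangle B^n)\bigr],$$

evaluated on $(\mathrm{id}_R\otimes G^{\otimes n})(\rho)$. The inner supremum is over all systems $R$ and all states $\rho$ on $RA^n$.

The bracket equals $S(R)+(K+1)I(R\rangle B^n)$. Let $b=\dim B$. Since $S(R)\ge I(R\rangle B^n)$ and $I(R:B^n)\le2n\log b$,

$$(K+2)\,Q(G)\le I_K(G)\le K\,Q(G)+2\log b. \tag{3}$$

**Theorem 3.3.** From integers $b,K\ge1$ and a rational $\eta>0$ one can compute an integer $r_0$ with the following property. For every channel $G$ with output dimension $b$ and every $r\ge r_0$, the channel $N=G\otimes M_{K,r}$ satisfies

$$(K+2)\,Q(G)\le C_{\rm SID}(N)\le\overline C_{\rm ID}(N)\le\max\{I_K(G),6\log b\}+\eta .$$

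If $I_K(G)>2\log b$, then also $C_{\rm SID}(N)\ge I_K(G)$.

**Proof.** For the direct part let $r\ge\log b$. Take a state $\rho$ on $RA^k$ with $v=I(R\rangle B^k)>0$, and put $u=I(R:B^k)$. Consider $kt$ uses of $N$, and feed $\rho^{\otimes t}$ into the copies of $G$. Feed halves of maximally entangled states into $j=\lceil tv/r\rceil-1\le kt$ of the measurements, and fixed states into the others.

On half of a maximally entangled state, the outcome $y$ is uniform, and the conditional state of the other half has entropy $r$. Each of these $j$ measurements therefore contributes $Kr$ to the mutual information and $-r$ to the coherent information. The totals are $tu+jKr$ and $tv-jr>0$. Corollary 2.5 and $t\to\infty$ give

$$C_{\rm SID}(N)\ge(u+Kv)/k .$$

As $u\ge2v$, the first lower bound follows. States with $v\le0$ give at most $2\log b$ in Definition 3.2, which proves the second.

For the converse we need three lemmas. Let $V:A\to B\otimes E$ be an isometry for $G$, and put $P=(VV^\dagger)^{\otimes n}$. For arbitrary systems $R,F$ and $\Phi\in R\otimes B^n\otimes E^n\otimes F$, define

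$$\|\Phi\|_B^2=\min\{\operatorname{Tr}Z:\Phi_{RB^n}\le\mathbb 1_R\otimes Z\},\qquad
\|\Phi\|_E^2=\min\{\operatorname{Tr}Z:\Phi_{RE^nF}\le\mathbb 1_R\otimes Z\}.$$

The sets on which these quantities are at most $1$ are convex, by operator convexity of $\Phi\mapsto|\Phi\rangle\langle\Phi|$. Hence both are norms.

They are dual to each other. To see this, regard vectors as operators from $B^n$ to $RE^nF$. The condition $\Phi_{RE^nF}\le\mathbb 1\otimes\sigma$ says that $\Phi$ is $(\mathbb 1\otimes\sigma)^{1/2}$ times a contraction. The supremum of $|\langle\Phi|\Psi\rangle|$ over such $\Phi$ is $\|\sqrt{\Psi_{RE^nF}}\sqrt{\mathbb 1\otimes\sigma}\|_1$. By Lemma 2.6, its maximum over states $\sigma$ is $\|\Psi\|_B$.

If $X$ and $Y$ are contractions on $B^n$ and $E^n$, then $((X\otimes Y)\Phi)_{RE^nF}\le Y\Phi_{RE^nF}Y^\dagger$. Therefore

$$\|(X\otimes Y)\Phi\|_E\le\|\Phi\|_E. \tag{4}$$

For a function $\omega$ from $\mathcal Y^n$ to the operators on $B^n$, put $\|\omega\|_{\rm av}=\mathbb E\|\omega(y^n)\|_1$, with $y^n$ uniform. For $S\subseteq[n]$ and an operator $X$ on $C_S\otimes B^n$, define the function

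$$T_S(X)(y^n)=\operatorname{Tr}_{C_S}\Bigl[X\bigotimes_{j\in S}(\Gamma_{y_j}-\mathbb 1)\Bigr].$$

Note that $T_S(X^\dagger)=T_S(X)^\dagger$.

**Lemma 3.4.** Let $R=C_S$. For all operators $X$ and all vectors $\Phi,\Theta$,

$$\|T_S(X)\|_{\rm av}\le2^{|S|}\|X\|_1, \tag{5}$$

$$\bigl\|T_S(\operatorname{Tr}_{E^nF}|\Phi\rangle\langle\Theta|)\bigr\|_{\rm av}\le2^{-r|S|/2}\,\|\Phi\|_B\,\|\Theta\|. \tag{6}$$

**Proof.** Expanding the product writes $T_S$ as a signed sum of $2^{|S|}$ channels, with outputs expressed as densities relative to uniform $y^n$. Channels contract the trace norm, which gives (5).

For a Pauli operator $W$ on $C_S$ put $X_W=\operatorname{Tr}_{C_S}XW$. Then $\sum_W\|X_W\|_2^2=d^{|S|}\|X\|_2^2$. By (1) and the independence of the $y_j$,

$$\mathbb E\|T_S(X)(y^n)\|_2^2\le(2^{-r}/d)^{|S|}\sum_W\|X_W\|_2^2=2^{-r|S|}\|X\|_2^2 .$$

For $Z>0$ on $B^n$ we have $T_S(X)=Z^{1/2}T_S(Z^{-1/2}X)$. The Cauchy–Schwarz inequality gives

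$$\|T_S(X)\|_{\rm av}\le2^{-r|S|/2}\sqrt{\operatorname{Tr}Z}\;\|Z^{-1/2}X\|_2 .$$

Now regard $\Phi,\Theta$ as operators from $E^nF$ to $RB^n$, so that the argument of $T_S$ in (6) is $X=\Phi\Theta^\dagger$. If $\Phi_{RB^n}\le\mathbb 1\otimes Z$, then $Z^{-1/2}\Phi$ is a contraction, and $\|Z^{-1/2}X\|_2\le\|\Theta\|$. Taking the infimum over such $Z$ proves (6). ∎

**Lemma 3.5.** From $b$ and a rational $\varepsilon>0$ one can compute a rational $\delta\in(0,\varepsilon]$ with the following property. For all large $n$ there is an operator $\widetilde P=\sum_lc_l\,X_l\otimes Y_l$, with contractions $X_l$ on $B^n$ and $Y_l$ on $E^n$, such that

$$\sum_l|c_l|\le2^{\varepsilon n},\qquad\|\widetilde P-P\|_\infty\le2^{-2\delta n}.$$

**Proof.** Choose a rational $a\in(0,\frac14)$ with $h(a^4)<a^3/2$ and $h(2a)+4a\log b<\varepsilon$. Put $\delta=\min\{a^3/4,\varepsilon\}$, $\ell=\lceil a^4n\rceil$ and $t=\lceil an\rceil$. With the Chebyshev polynomial $\mathsf T_t$, let

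$$p(x)=\prod_{i=1}^{\ell}\Bigl(1-\frac xi\Bigr)\cdot\frac{\mathsf T_t\bigl(\frac{n-x}{n-\ell}\bigr)}{\mathsf T_t\bigl(\frac n{n-\ell}\bigr)} .$$

Then $p(0)=1$ and $p(1)=\dots=p(\ell)=0$. For an integer $x$ with $\ell<x\le n$, the product has modulus at most $\binom n\ell\le2^{nh(\ell/n)}$, and the numerator has modulus at most $1$. The denominator is at least $\frac12(1+a^2)^t\ge\frac122^{a^3n}$. Hence for large $n$,

$$|p(x)|\le2^{-a^3n/2}\qquad(x=1,\dots,n),$$

and $\deg p\le2an$.

Let $U_j$ be the reflection $2VV^\dagger-\mathbb 1$ on the $j$-th copy of $B\otimes E$. The operator $H=\frac12\sum_j(\mathbb 1-U_j)$ has spectrum in $\{0,\dots,n\}$, and $P$ projects onto its kernel. So $\widetilde P=p(H)$ has the required accuracy.

Expand $p(H)$ as a multilinear polynomial in the commuting $U_j$. It has at most $2^{nh(2a)}$ monomials. Its coefficients have modulus at most $1$, because the polynomial is bounded by $1$ on $\{\pm1\}^n$. Expanding in the matrix units of $B$ writes each $U_j$ as a sum of $b^2$ tensor products of contractions. Thus $\sum_l|c_l|\le2^{nh(2a)}b^{4an}\le2^{\varepsilon n}$. ∎

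**Lemma 3.6.** Let $\varepsilon,\delta$ be as in Lemma 3.5, let $n$ be large, and assume $\log\dim R\le n^2$. Let $k\ge0$ be an integer, and let $s,x$ be real numbers with

$$s+(k+1)x\ge nI_k(G)+3(k+1)\varepsilon n. \tag{7}$$

Then for every unit vector $\Psi=P\Psi$ there is a projector $\Pi$ on $R$, of rank at most $2^{s+2\delta n}$, such that

$$(\mathbb 1-\Pi)\Psi=\Psi'+\Psi'',\qquad\|\Psi'\|_B\le2^{x/2},\qquad\|\Psi''\|\le2\cdot2^{-\delta n}.$$

The threshold for $n$ depends only on $\varepsilon$ and $b$.

**Proof.** Let $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(\infty)}$ be the sum and the maximum of the Schmidt coefficients across the cut $R:B^nE^nF$. These norms are dual to each other. We claim that

$$\Psi=\Psi_1+\Psi_2+\Psi_3,\qquad\|\Psi_1\|_B\le2^{x/2},\quad\|\Psi_2\|_{(1)}\le2^{s/2},\quad\|\Psi_3\|\le2^{-\delta n}. \tag{8}$$

Suppose not. Separating $\Psi$ from the sum of the three balls gives a vector $\Phi$ with

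$$\|P\Phi\|\ge\operatorname{Re}\langle\Phi|\Psi\rangle>2^{x/2}\|\Phi\|_E+2^{s/2}\|\Phi\|_{(\infty)}+2^{-\delta n}\|\Phi\| .$$

Scale $\Phi$ so that $\Theta=P\Phi$ is a unit vector. Then each of the three terms on the right is less than $1$. Since $\Theta=P\Theta$, the state $\Theta_{RB^n}$ is an output of $\mathrm{id}\otimes G^{\otimes n}$. We show that it violates the definition of $I_k(G)$.

First, $P$ does not act on $R$, so $\Theta_R\le\Phi_R\le2^{-s}\mathbb 1$. Hence $S(R)_\Theta\ge s$.

Second, Lemma 3.5 and (4) give

$$\|\widetilde P\Phi-\Theta\|\le2^{-\delta n},\qquad\|\widetilde P\Phi\|_E\le2^{\varepsilon n-x/2}.$$

Let $\Theta'=\widetilde P\Phi/\|\widetilde P\Phi\|$. For large $n$ we have $\|\widetilde P\Phi\|\ge\frac12$, so $\Theta'_{RE^nF}\le2^{2\varepsilon n+2-x}\,\mathbb 1\otimes\sigma$ for some state $\sigma$. By purity and operator monotonicity of the logarithm,

$$I(R\rangle B^n)_{\Theta'}=S(R|E^nF)_{\Theta'}\ge-D(\Theta'_{RE^nF}\|\mathbb 1\otimes\sigma)\ge x-2\varepsilon n-2 .$$

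Moreover $\|\Theta'-\Theta\|\le2\cdot2^{-\delta n}$ and $\log\dim R\le n^2$. Lemma 2.7 therefore yields $I(R\rangle B^n)_\Theta\ge x-2\varepsilon n-3$ for large $n$. Thus

$$nI_k(G)\ge s+(k+1)(x-2\varepsilon n-3),$$

which contradicts (7) once $\varepsilon n>3$. This proves (8).

Let $\Pi$ project onto the Schmidt vectors of $\Psi_2$ in $R$ whose coefficients exceed $2^{-s/2-2\delta n}$. Its rank is at most $2^{s+2\delta n}$, and

$$\|(\mathbb 1-\Pi)\Psi_2\|^2\le2^{-s/2-2\delta n}\,\|\Psi_2\|_{(1)}\le2^{-2\delta n}.$$

A projector on $R$ does not increase $\|\cdot\|_B$. So we may take $\Psi'=(\mathbb 1-\Pi)\Psi_1$ and $\Psi''=(\mathbb 1-\Pi)(\Psi_2+\Psi_3)$. ∎

We now prove the converse by covering the set of outputs of $N^{\otimes n}$. Put $\varepsilon=\eta/(8(K+1))$, take $\delta$ from Lemma 3.5, and let $c=\lceil\log b\rceil+4$. Compute an integer $r_0\ge2c$ with $h(c/r_0)+c/r_0<\delta/2$, and fix $r\ge r_0$. The family $\mathcal S=\{S\subseteq[n]:|S|\le cn/r\}$ then satisfies

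$$\sum_{S\in\mathcal S}2^{|S|}\le2^{\delta n/2}. \tag{9}$$

*1. Expanding the output.* Let $\rho$ be any state on $C^nA^n$, and put $\tau=(\mathrm{id}\otimes G^{\otimes n})(\rho)$. Then

$$N^{\otimes n}(\rho)=|\mathcal Y|^{-n}\sum_{y^n}|y^n\rangle\langle y^n|\otimes\omega(y^n),\qquad\omega=\sum_{S\subseteq[n]}T_S(\tau_S),$$

where $\tau_S$ is the marginal of $\tau$ on $C_SB^n$. The trace norm of a difference of two outputs is the norm $\|\cdot\|_{\rm av}$ of the difference of their functions $\omega$.

Purify $\rho$ and apply $V^{\otimes n}$ to obtain a unit vector $\Psi=P\Psi$. When considering a set $S$, we take $R=C_S$, and let $F$ consist of $C_{S^c}$ and the purifying system. Then $\tau_S=\Psi_{RB^n}$, and $\log\dim R\le n^2$ for large $n$.

*2. Large sets.* Since $\tau_S\le\mathbb 1$, we have $\|\Psi\|_B\le b^{n/2}$. By (6),

$$\sum_{S\notin\mathcal S}\|T_S(\tau_S)\|_{\rm av}\le2^n\,2^{-cn/2}\,b^{n/2}\le2^{-n}. \tag{10}$$

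*3. Small sets.* For $S\in\mathcal S$ put

$$x=r|S|-2\delta n,\qquad s=\min_{k\in\{0,K\}}\bigl[nI_k(G)+(k+1)(3\varepsilon n-x)\bigr].$$

Lemma 3.6 provides a projector $\Pi$ on $C_S$ of rank at most $m_S=\lfloor2^{s+2\delta n}\rfloor$. The number $m_S$ does not depend on $\rho$. Recall that $d=2^{(K+1)r}$ and $\delta\le\varepsilon$. The choice $k=K$, and the choice $k=0$ together with (3), give respectively

$$m_S\,d^{|S|}\le2^{n(I_K(G)+7(K+1)\varepsilon)},\qquad m_S\le2^{n(2\log b+7\varepsilon)}. \tag{11}$$

Next,

$$\tau_S-\Pi\tau_S\Pi=\operatorname{Tr}_{E^nF}\bigl[(\mathbb 1-\Pi)|\Psi\rangle\langle\Psi|+\Pi|\Psi\rangle\langle\Psi|(\mathbb 1-\Pi)\bigr].$$

Each of the two terms has $\Psi'+\Psi''$ on one side and a vector of norm at most $1$ on the other. Apply (6) to the part with $\Psi'$ and (5) to the part with $\Psi''$, taking adjoints in the second term. This gives

$$\|T_S(\tau_S-\Pi\tau_S\Pi)\|_{\rm av}\le2\bigl(2^{(x-r|S|)/2}+2\cdot2^{|S|-\delta n}\bigr)\le6\cdot2^{|S|-\delta n}. \tag{12}$$

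*4. Counting.* Write $\Pi\tau_S\Pi=(J\otimes\mathbb 1)\,\xi\,(J\otimes\mathbb 1)^\dagger$. Here $J:\mathbb C^{m_S}\to C_S$ is a contraction, and $\xi$ is Hermitian on $\mathbb C^{m_S}\otimes B^n$ with $\|\xi\|_1\le1$. If $m_S=0$, the operator is zero.

The unit ball of a real normed space of dimension $D$ has a $\theta$-net of size at most $(3/\theta)^D$. Take $\theta=2^{-\delta n}$, and fix such nets for $J$ in operator norm and for $\xi$ in trace norm. Rounding $J$ and $\xi$ to the nets changes $\Pi\tau_S\Pi$ by at most $3\theta$ in trace norm.

By (5), (9), (10) and (12), every output function $\omega$ is within

$$2^{-n}+9\cdot2^{-\delta n/2}$$

of a function determined by the rounded pairs $(J,\xi)$, $S\in\mathcal S$. The logarithm of the number of these functions is at most

$$(\delta n+2)\sum_{S\in\mathcal S}\bigl(2m_Sd^{|S|}+m_S^2b^{2n}\bigr).$$

The outputs of two different code words of an ID-code differ by at least $2(1-\lambda_1-\lambda_2)$ in trace norm. For large $n$ they are therefore assigned different functions. Using (9), (11) and $K\ge1$, we obtain

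$$\limsup_{n\to\infty}\frac1n\log\log L(n,\lambda_1,\lambda_2)\le\max\{I_K(G),6\log b\}+7(K+1)\varepsilon+\frac\delta2 .$$

The last two terms sum to at most $\eta$, which completes the proof of Theorem 3.3. ∎

## IV. Secure identification in the presence of a forgetful measurement

In [4] and [5], the secrecy capacity decides between the two cases of the dichotomy. For the present channels this role is played by the quantum capacity.

**Theorem 4.1** (Dichotomy theorem). Let $G$ be a channel with output dimension $b\ge2$, and let $K\ge1$.

1. If $Q(G)=0$, then
$$\limsup_{r\to\infty}\overline C_{\rm ID}(G\otimes M_{K,r})\le6\log b .$$

2. If $Q(G)>0$ and $K$ is so large that $(K+2)Q(G)\ge6\log b$, then
$$\lim_{r\to\infty}C_{\rm SID}(G\otimes M_{K,r})=\lim_{r\to\infty}C_{\rm ID}(G\otimes M_{K,r})=\lim_{r\to\infty}\overline C_{\rm ID}(G\otimes M_{K,r})=I_K(G).$$

**Proof.** By (3), we have $I_K(G)\le2\log b$ in the first case, and $I_K(G)\ge6\log b>2\log b$ in the second. Now apply Theorem 3.3. ∎

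**Remark 4.2.** In the second case, secrecy against the whole environment costs no rate in the limit. Allowing any fixed errors with $\lambda_1+\lambda_2<1$ gains none.

The limit lies strictly between the two transmission capacities. A measurement is entanglement breaking, so (2) and [25] bound the classical capacity of $G\otimes M_{K,r}$ by $\log b+\log(1+2^{-r})$. Its entanglement-assisted capacity is at least $Kr$, which diverges with $r$.

## V. Computability and super-additivity

Call a channel *rational* if its Choi matrix has entries in $\mathbb Q(i)$. Such a channel is a finite, exact input for an algorithm. Known non-computability results for identification, such as [26], use discontinuity on inputs given by real approximations. That argument does not apply to exact inputs.

**Theorem 5.1.** Let $f$ be any function of channels with $C_{\rm SID}\le f\le\overline C_{\rm ID}$, and let $\Delta>0$. Suppose that an algorithm returns, for every rational channel $N$, a rational number within $\Delta$ of $f(N)$. Then there is an algorithm that computes the quantum capacity of every rational channel to any prescribed precision.

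**Proof.** We may assume that $\Delta$ is an integer. Let a rational channel $G$ and a rational precision $\zeta>0$ be given. Choose an integer $K\ge(6\log b+1+\Delta)/\zeta$, and compute $r=r_0(b,K,1)$. The channel $N=G\otimes M_{K,r}$ is rational and can be written down explicitly. Theorem 3.3 and (3) give

$$K\,Q(G)\le f(N)\le K\,Q(G)+6\log b+1 .$$

The answer of the given algorithm on $N$, divided by $K$, is therefore within $\zeta$ of $Q(G)$. ∎

We use the uncomputability of the quantum capacity [13] in the following form, and do not reprove it: no algorithm, given a finite-dimensional channel $G$ and a rational $\zeta>0$, always returns $Q(G)$ to within $\zeta$. The quantum capacity has an explicit modulus of continuity [27], so it does not matter whether the entries of $G$ are rational, algebraic or computable.

**Corollary 5.2.** There is no constant $\Delta$ for which an algorithm approximates $C_{\rm ID}$ within $\Delta$ on all rational channels. The same holds for $C_{\rm SID}$ and for $\overline C_{\rm ID}$. ∎

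In particular, none of these capacities is given, for all channels, by an optimization that can be evaluated effectively on a computably bounded number of channel uses.

Singh [12] gave the first example of strict super-additivity of $C_{\rm ID}$. Theorem 3.3 shows that a single noiseless qubit can produce an arbitrarily large effect, and that the effect can also occur between channels of zero quantum capacity.

**Corollary 5.3.** Let $K\ge4$ and $\eta>0$. The following hold for all large $r$.

1. $C_{\rm ID}(M_{K,r})\le\eta$ and $C_{\rm ID}(\mathrm{id}_2)=2$, whereas
$$K+2\le C_{\rm SID}(\mathrm{id}_2\otimes M_{K,r})\le C_{\rm ID}(\mathrm{id}_2\otimes M_{K,r})\le K+2+\eta .$$

2. Let $G_1,G_2$ have output dimensions $b_1,b_2$ and satisfy $Q(G_1)=Q(G_2)=0<Q(G_1\otimes G_2)$, as in [28]. Then the channels $N_i=G_i\otimes M_{K,r}$ satisfy
$$C_{\rm ID}(N_i)\le6\log b_i+\eta,\qquad C_{\rm SID}(N_1\otimes N_2)\ge(K+2)\,Q(G_1\otimes G_2).$$

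**Proof.** For the first statement, apply Theorem 3.3 to the trivial channel, which has $b=1$, and to $\mathrm{id}_2$, which has $I_K=K+2\ge6$ by (3). The value $C_{\rm ID}(\mathrm{id}_2)=2$ is from [7]. For the second, apply the theorem to $G_1$, $G_2$ and $G_1\otimes G_2$, feeding a fixed state into one of the two measurements. ∎

## VI. Conclusions

We have determined the ordinary and the secure identification capacity of $G\otimes M_{K,r}$ in the limit $r\to\infty$, for every channel $G$ of positive quantum capacity and all sufficiently large $K$. For every $G$, these capacities grow with $K$ at the slope $Q(G)$. The condition of positive coherent information in the Hayden–Winter codes thus limits all identification codes for these channels, and any general formula for the identification capacity must be at least as hard to evaluate as the quantum capacity.

Two questions remain open. First, we do not obtain a formula for an arbitrary channel on its own. Theorem 4.1 suggests that the regularized Hayden–Winter rate is optimal whenever $Q>0$, which would give $C_{\rm SID}=C_{\rm ID}$ for all such channels. The obstacle in our proof is the term $6\log b$, the price of describing the operator $\xi$ entry by entry. Second, the codes in the direct part are not required to be simultaneous. For Löber's simultaneous identification capacity we obtain only the upper bound, and it may well be much smaller on these channels.
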